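# Dynamic Pricing with Multiple Products and Unknown Demand Tails: Optimal Regret for Every Link Function

Claude

*Autonomous unpublished manuscript*

We consider a seller of several products whose expected demand follows a generalized linear model with unknown coefficients. For demand with more than three moments, den Boer (2014) obtained regret $O(T^{2/3})$, and $O(\sqrt{T\log T})$ when the link functions are canonical. We determine the minimax order of the regret for general link functions and for moment conditions ranging from uniform integrability to finite variance. The order is $\sqrt T$ under finite variance and $T^{\gamma/(3\gamma-2)}$ under a moment of order $\gamma\in(1,2)$.

One policy attains all these rates, without logarithmic factors and without any information about the tails. It exploits the fact that demand is nonnegative, and we show that such adaptation is impossible when both tails can be heavy. We also remove the term responsible for $T^{2/3}$ from the convergence rate of the quasi-likelihood estimator. As a result, pricing under a dispersion constraint has regret $O(\sqrt{T\log T})$ for general link functions too.

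*Keywords:* dynamic pricing; heavy tails; minimax regret; quasi-likelihood estimation

## 1. Introduction.

A seller who does not know how demand responds to prices has to experiment, and has to decide when to stop. That decision depends on the tails of demand. If rare large orders carry a noticeable part of expected sales, a short experiment will probably contain none of them. Its outcome then looks precise and is wrong.

Most work on parametric pricing excludes this possibility. Broder and Rusmevichientong [2] prove that $\sqrt T$ is the optimal order of regret for one product with Bernoulli demand, using cycles of fixed test prices. Chen, Jasin and Duenyas [6] reach the same order for several products with a fully specified likelihood. Rates close to $\sqrt T$ are obtained by den Boer and Zwart [10] for one product, by Keskin and Zeevi [14] for linear demand, and by Walton and Zhang [20] and Wang, Talluri and Li [21] for generalized linear demand. All these papers assume more than two moments.

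Our starting point is the multi-product model of den Boer [8], in which the demand distribution is only partially specified. His policy keeps the smallest eigenvalue of the design matrix above a function $L(t)$. His Theorem 1 bounds its regret by

$$O\Big(L(T)+\sum_{t\le T}\Big[\frac{\log t}{L(t)}+\frac{t}{L(t)^2}\Big]\Big),$$

which is at best $O(T^{2/3})$. He asks whether the last term is needed, whether the logarithm can be avoided, and what regret is unavoidable when the optimal price lies on the boundary [8, §§5.2, 5.3, 5.8].

Our main result is a policy that is minimax optimal, up to a constant, under a whole scale of moment conditions at once (Theorems 1 and 2). For nonnegative demand with noise $\varepsilon$ and an interior optimal price, examples are:

| Bounded moment | Minimax regret |
|---|---|
| $\varepsilon^2$ | $\sqrt T$ |
| $\varepsilon^2/(1+\log^+\lvert\varepsilon\rvert)$ | $\sqrt{T\log T}$ |
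| $\lvert\varepsilon\rvert^\gamma$, $1<\gamma<2$ | $T^{\gamma/(3\gamma-2)}$ |
| $\lvert\varepsilon\rvert(1+\log^+\lvert\varepsilon\rvert)$ | $T/\log^2T$ |

The upper bound in the first row also holds for signed demand and for optimal prices on the boundary. In addition, Theorem 3 deletes the term $t/L(t)^2$ from den Boer's bound, assuming only finite variance.

The closest results for infinite variance concern bandits. With a moment of known order $\gamma$, the worst-case regret is $T^{1/\gamma}$, up to logarithms, for finitely many arms [3] and for linear and generalized linear rewards [19, 22]. Curvature of the revenue makes our exponent strictly smaller. When $\gamma$ is unknown, the finite-armed rates cannot be attained simultaneously [12, 13], and Do and Nguyen [11] trace this to large rewards that have not yet been observed. In our model such rewards are allowed, yet adaptation costs only a constant factor. The reason is that the seller can detect their absence by comparing the experiments with ordinary sales.

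Section 2 gives the model and §3 the policies. The regret bounds are stated in §4 and discussed in §5. Section 6 contains the proofs.

## 2. Model, assumptions, and estimation method.

### 2.1. Model and notation.

There are $n$ products. A price vector $p=(1,p_1,\dots,p_n)^\top$ belongs to a compact convex set $\mathcal P\subset\{1\}\times\mathbb R^n_{>0}$ with nonempty interior. Interior and boundary are taken relative to $\{1\}\times\mathbb R^n$.

Product $k$ has a known link function $h_k:I_k\to(0,\infty)$, defined on an open interval. It is twice continuously differentiable with $h_k'>0$. Let

$$\Theta_k=\{b\in\mathbb R^{n+1}:p^\top b\in I_k\text{ for all }p\in\mathcal P\},\qquad \Theta=\Theta_1\times\dots\times\Theta_n .$$

These sets are open and convex. For $\beta\in\Theta$ put

$$\mu_k(p,\beta)=h_k(p^\top\beta_k),\qquad r(p,\beta)=\sum_kp_k\mu_k(p,\beta),\qquad \Delta(p,\beta)=r(p(\beta),\beta)-r(p,\beta),$$

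where $p(\beta)$ is a measurably chosen maximizer of $r(\cdot,\beta)$ on $\mathcal P$.

Let $\mathcal F_t$ be the history through period $t$, including any random seed of the seller. A policy chooses an $\mathcal F_{t-1}$-measurable price $p(t)\in\mathcal P$ and observes the demands

$$d_{kt}=\mu_k(p(t),\beta)+\varepsilon_{kt},\qquad E[\varepsilon_{kt}\mid\mathcal F_{t-1}]=0. \tag{1}$$

An *instance* $\nu$ consists of $\beta$ and the conditional laws of demand. The regret of a policy $\psi$ is

$$\operatorname{Regret}(\psi,T;\nu)=E\sum_{t\le T}\Delta(p(t),\beta).$$

Fix a reference parameter $\beta^\circ\in\Theta$. We assume that $r(\cdot,\beta^\circ)$ has a unique maximizer $p^\circ$ on $\mathcal P$, and that its Hessian in $(p_1,\dots,p_n)$ is negative definite there.

**Lemma 1.** *There are $\rho\in(0,1)$ and $c,C>0$ such that the closed ball of radius $2\rho$ around $\beta^\circ$ lies in $\Theta$, and for all $\beta,\beta'$ in this ball and $p\in\mathcal P$,*

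$$\Delta(p,\beta)\ge c\|p-p(\beta)\|^2,\qquad \Delta(p,\beta)\le2\Delta(p,\beta')+C\|\beta-\beta'\|^2 .$$

*If $p^\circ$ is interior, $\rho$ can be chosen so that these $p(\beta)$ lie in a compact subset of the interior.*

A *moment function* is a continuous $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(1)=1$, such that $\Psi(x)/x$ is nondecreasing and unbounded and $\Psi(x)/x^2$ is nonincreasing. For $M>0$, let $\mathcal D(\Psi,M)$ be the class of instances with $\|\beta-\beta^\circ\|\le\rho$ in which, almost surely and for all $k$ and $t$,

$$E[\Psi(|\varepsilon_{kt}|)\mid\mathcal F_{t-1}]\le M, \tag{2}$$

$$E[(d_{kt}^-)^2\mid\mathcal F_{t-1}]\le M. \tag{3}$$

For $m\ge1$ let $a(m)=\Psi^{-1}(m)/m$. Then $a(1)=1$, $a$ is nonincreasing with limit zero, and $\sqrt m\,a(m)$ is nondecreasing. For $T\ge1$, define $N(T)$ as the unique solution $N\ge1$ of

$$N=T\,a(N)^2. \tag{4}$$

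The properties of $a$ show that $N$ is increasing and that

$$\sqrt T\le N(T)\le T,\qquad N(4T)\ge2N(T),\qquad N(T)=o(T). \tag{5}$$

For $\Psi(x)=x^\gamma$ we have $N(T)=T^{\gamma/(3\gamma-2)}$.

*Notation.* Norms are Euclidean, or Frobenius for matrices, and $x^\pm=\max\{\pm x,0\}$. We write $P(t)=\sum_{i\le t}p(i)p(i)^\top$, with smallest eigenvalue $\lambda_{\min}(t)$. Constants $c,C>0$ may change from line to line. They may depend on $\mathcal P$, the links, $\beta^\circ$, $\Psi$, $M$ and the fixed inputs of our policies. They do not depend on time or on the instance within $\mathcal D(\Psi,M)$.

### 2.2. Discussion of model assumptions.

Condition (3) holds trivially for nonnegative demand. For $\Psi(x)=x^2$ it follows from (2), since $d_{kt}^-\le|\varepsilon_{kt}|$. The setting of [8] therefore falls under $\Psi(x)=x^2$, with $\beta^\circ$ the true parameter. We do not need its higher moment, its known variance function, or its independence across products and periods. The seller knows only $\mathcal P$ and the links.

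### 2.3. Estimation of unknown parameters.

Fix linearly independent test prices $q_1,\dots,q_{n+1}\in\mathcal P$, with average $\bar q$. Given average demands $\bar d_{kj}$ at these prices, our main policy estimates $\beta$ from the linear equations

$$q_j^\top\hat\beta_k=h_k^{-1}(\bar d_{kj}),\qquad j=1,\dots,n+1. \tag{6}$$

The estimate is undefined if one of these averages lies outside $h_k(I_k)$.

The policy of [8] instead solves the quasi-likelihood equations

$$l_{kt}(b):=\sum_{i\le t}w_k(p(i)^\top b)\,p(i)\big(d_{ki}-h_k(p(i)^\top b)\big)=0, \tag{7}$$

where $w_k=h_k'/(v_k\circ h_k)$ for a variance function $v_k$. We allow any positive, continuously differentiable weight $w_k$ on $I_k$. Canonical links correspond to $w_k=1$.

Equation (7) can have several roots, so we specify a choice. When $P(t)$ is invertible, the equation with weight 1 has at most one root in $\Theta_k$, by strict monotonicity of $h_k$. Call it the pilot root. Let $\hat\beta_k(t)$ be a root of (7) in $\Theta_k$ nearest to the pilot root, with ties broken measurably. If this fails for some $k$, then $\hat\beta(t)$ is undefined.

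## 3. Adaptive pricing policies.

### 3.1. A policy that checks its own experiments.

Our policy alternates between selling at an incumbent price and testing. For $x\in\mathcal P$ put $\alpha(x)=\operatorname{dist}(x,\partial\mathcal P)/\operatorname{diam}\mathcal P$. Given an incumbent $x$, with $\alpha=\alpha(x)$, we add the test price $q_0=x+\alpha(x-\bar q)\in\mathcal P$. Then

$$(1+\alpha)x=q_0+\frac{\alpha}{n+1}\sum_{j=1}^{n+1}q_j. \tag{8}$$

The same linear relation holds between the true mean demands after applying $h_k^{-1}$.

The idea is as follows. Demand at $x$ is measured accurately, since most selling takes place there. A sample of nonnegative demands is unlikely to overestimate its mean unless its sum of squares is large, and the seller can see that. Underestimates leave no such trace. But the coefficients in (8) are nonnegative, so underestimates cannot cancel each other, and they show up as a violation of the relation.

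**Adaptive pricing policy $\Pi$.** Set $x_1=\bar q$. In epoch $\ell=1,2,\dots$, let $\tau_\ell=4^\ell$ and construct $\alpha$ and $q_0$ from $x_\ell$.

*Selling.* Charge $x_\ell$ for five consecutive blocks of $\tau_\ell$ periods. Let $\hat\mu_k$ be the median of the five block averages for product $k$.

*Testing.* Run stages of sizes $m=2^\ell,2^{\ell+1},\dots,4^\ell$, with tolerances $\theta_m=\sqrt{m/\tau_\ell}$. In stage $m$, charge each of $q_0,\dots,q_{n+1}$ for $m$ periods. Using this stage only, let $\bar d_{kj}$ and $Q_{kj}$ be the average and the sum of squares of the demands for product $k$ at $q_j$. Stop if $m=\tau_\ell$, or if for all $k$ and $j$:

(a) $\hat\mu_k$ and $\bar d_{kj}$ lie in $h_k(I_k)$;

(b) $Q_{kj}\le m^2\theta_m^2$;

(c) $(1+\alpha)h_k^{-1}(\hat\mu_k)-h_k^{-1}(\bar d_{k0})-\frac{\alpha}{n+1}\sum_{i=1}^{n+1}h_k^{-1}(\bar d_{ki})\le\theta_m$.

*Updating.* Compute $\hat\beta$ from the last stage by (6). Set $x_{\ell+1}=p(\hat\beta)$ if $\hat\beta$ is defined and belongs to $\Theta$. Otherwise set $x_{\ell+1}=\bar q$.

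Cycles of test prices go back at least to [2], and the median of means to [17]. The new ingredient is the stopping rule.

### 3.2. Pricing under a dispersion constraint.

We recall den Boer's policy. Let $L:[1,\infty)\to(0,\infty)$ be nondecreasing and differentiable, with $L'(t)\to0$ and $1/L$ convex. Write $f(A)=1/\operatorname{tr}(A^{-1})$. A *replay* at time $t$ charges $p(t+j)=p(j)$ for $j=1,2,\dots$, up to the first $j$ with $f(P(t+j))\ge L(t+j)$.

**Policy $\Phi_L$.** Start with $q_1,\dots,q_{n+1}$. At each subsequent decision time $t$:

(I) If $\hat\beta(t)$ is undefined or $f(P(t))<L(t)$, replay.

(II) Otherwise let $\hat p=p(\hat\beta(t))$. Charge $\hat p$ if $f(P(t)+\hat p\hat p^\top)\ge L(t+1)$. If not, charge a maximizer of $r(p,\hat\beta(t))$ over the $p\in\mathcal P$ with

$$\frac{\|P(t)^{-1}p\|^2}{1+p^\top P(t)^{-1}p}\ge\frac{L'(t)}{L(t)^2}. \tag{9}$$

Replay if there is no such price.

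This differs from [8] in two details. The root of (7) is chosen as in §2.3, and all replays use the same termination test, which guarantees that they end.

## 4. Bounds on the regret.

### 4.1. General demand tails.

**Theorem 1.** *Suppose $p^\circ$ is interior. For every moment function $\Psi$ and every $M>0$ there is a $C$ such that*

$$\sup_{\nu\in\mathcal D(\Psi,M)}\operatorname{Regret}(\Pi,T;\nu)\le C\,N(T)\qquad\text{for all }T\ge1 .$$

*For $\Psi(x)=x^2$, the bound $C\sqrt T$ also holds when $p^\circ$ lies on the boundary.*

A policy that knows $\Psi$, $M$, $\beta^\circ$ and $T$ can do better only by a constant factor.

**Theorem 2.** *Suppose $p^\circ$ is not an extreme point of $\mathcal P$. For every moment function $\Psi$ and every $M>0$ there is a $c>0$ such that*

$$\inf_\psi\sup_{\nu\in\mathcal D(\Psi,M)}\operatorname{Regret}(\psi,T;\nu)\ge c\,N(T)\qquad\text{for all }T\ge1 .$$

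*This remains true if the supremum is restricted to nonnegative demand. For $\Psi(x)=x^2$ it also remains true for normal demand.*

Condition (3) cannot be dropped from Theorem 1. To see this from the next result, note that $1/\gamma>\gamma/(3\gamma-2)$ for $1<\gamma<2$.

**Proposition 1 (No adaptation with two heavy tails).** *Suppose $p^\circ$ is not an extreme point, and let $1<\gamma<2$. Let $\psi$ have regret $O(\sqrt T)$ under parameter $\beta^\circ$ and independent standard normal noise. Then there is a $c>0$ such that, for every large $T$, $\psi$ has regret at least $cT^{1/\gamma}$ on some instance with $\|\beta-\beta^\circ\|\le\rho$ and $E[|\varepsilon_{kt}|^\gamma\mid\mathcal F_{t-1}]\le9$.*

### 4.2. General link functions under a dispersion constraint.

In this subsection the true parameter is $\beta^\circ$, the price $p^\circ$ is interior, and $E[\varepsilon_{kt}^2\mid\mathcal F_{t-1}]\le M$. Put $e(t)=\min\{1,\|\hat\beta(t)-\beta^\circ\|\}$, with $e(t)=1$ if $\hat\beta(t)$ is undefined.

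**Proposition 2 (Convergence rate).** *Under any policy, if $t\ge2$ and $\lambda_{\min}(t)\ge\Lambda$ almost surely for a number $\Lambda>0$, then $E[e(t)^2]\le C\log(t)/\Lambda$.*

**Lemma 2.** *Under $\Phi_L$ there is a nonrandom $t_0$ such that*

(i) $\lambda_{\min}(t)\ge cL(t)$ *almost surely for $t\ge t_0$;*

(ii) $E\sum_{t<T}\Delta(p(t+1),\hat\beta(t))\mathbf 1\{e(t)\le\rho\}\le CL(T)+C\sum_{t<T}\Pr(e(t)>\rho)$ *for all $T$.*

**Theorem 3.** *The policy $\Phi_L$, and every other policy with properties* (i) *and* (ii)*, has regret*

$$O\Big(L(T)+\sum_{t\le T}\frac{\log t}{L(t)}\Big).$$

*In particular, $L(t)=c\sqrt{t\log(t+1)}$ gives $O(\sqrt{T\log T})$ for every $c>0$.*

### 4.3. Auxiliary results.

The first lemma describes one block of observations. Part (ii) is a variant of the self-normalized inequalities in [1, 7].

**Lemma 3.** *Take an instance in $\mathcal D(\Psi,M)$. At a bounded stopping time, choose a price and charge it for $m$ periods. For one product, let $\mu$ be the mean demand, $\bar d$ the sample average and $Q$ the sum of squared demands. Conditionally on the history at the start:*

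(i) $E|\bar d-\mu|+E[\sqrt Q]/m\le Ca(m)$.

(ii) *If $\theta\ge m^{-1/2}$, then* $E[((\bar d-\mu)^+)^2\mathbf 1\{Q\le m^2\theta^2\}]\le2(1+M)\theta^2$.

(iii) *If $K\ge1$, then $\mu-\bar d\le MK/\Psi(K)+Y$ for a random variable $Y$ with $E[Y^2]\le CK^2/m$.*

The lower bounds use an uninformative price, as in [2]. If $p^\circ$ is not an extreme point, there is a unit vector $u$ with $p^\circ\pm su\in\mathcal P$ for small $s$. Define $\beta^\xi$ by changing only the coefficients of product 1, so that

$$p^\top\beta_1^\xi=p^\top\beta_1^\circ+\xi\,u^\top(p-p^\circ)\qquad(p\in\mathcal P).$$

For small $\xi>0$ we have $\|\beta^\xi-\beta^\circ\|\le\rho$, and $\delta(p):=\mu_1(p,\beta^\xi)-\mu_1(p,\beta^\circ)$ satisfies

$$|\delta(p)|\le C\xi\|p-p^\circ\|. \tag{10}$$

**Lemma 4.** *There are $\xi_0,c>0$ with the following property. Let $0<\xi\le\xi_0$ and $m>0$. Let $\nu_0,\nu_1$ have parameters $\beta^\circ,\beta^\xi$ and demand laws $\nu_0(p),\nu_1(p)$ that depend only on the current price. Suppose their Kullback–Leibler divergence satisfies*

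$$\operatorname{KL}(\nu_0(p)\,\|\,\nu_1(p))\le\Delta(p,\beta^\circ)/(2m)\qquad\text{for all }p\in\mathcal P .$$

*Then the $T$-period regrets $R_0,R_1$ of any policy satisfy $R_0\ge m$ or $R_0+R_1\ge cT\xi^2$.*

The last lemma controls the noise in (7) uniformly in the parameter.

**Lemma 5.** *In the setting of §4.2, fix $k$ and let $B$ be the closed ball of radius $\rho$ around $\beta_k^\circ$. Put $X_t(b)=\sum_{i\le t}\varepsilon_{ki}w_k(p(i)^\top b)p(i)$ and $V_t=I+P(t)$. Under any policy,*

$$E\sup_{b\in B}\|V_t^{-1/2}X_t(b)\|^2\le C\log t\qquad(t\ge2).$$

## 5. Discussion.

### 5.1. Computational aspects.

Over $T$ periods, $\Pi$ solves (6) and maximizes an estimated revenue function $O(\log T)$ times. It changes prices $O(n\log^2T)$ times. The nonconvex constraint (9) does not arise.

### 5.2. Quality of the regret bounds.

By (4), $N(T)=O(\sqrt T)$ exactly when $\inf_{x\ge1}\Psi(x)/x^2>0$. Within our scale, finite variance is thus necessary and sufficient for square-root minimax regret. If finite variance is known in advance, a fixed test schedule as in [2] is enough. The stopping rule is what finds the right amount of testing when the tails are unknown. We have not optimized the constants or their dependence on $n$.

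### 5.3. Connection to quasi-likelihood estimation.

The rate $\log t/\lambda_{\min}(t)$ is due to Lai and Wei [16] for least squares; see [5, 9] for canonical links. For general links, den Boer and Zwart [9] obtain the additional term that leads to $t/L(t)^2$. They also report an error in the proof of Chang's almost sure bound [4], which has no such term.

Proposition 2 shows that the term is unnecessary for the mean square error, truncated at one. Its proof runs the Lai–Wei recursion in a Sobolev norm. Martingales in function spaces were applied to nonlinear regression by Lai [15], and the smoothness inequality that we use is classical [18].

### 5.4. Optimal prices on the boundary.

For a boundary optimum that moves with the parameter, the bounds in [8, §5.8] are $O(T^{5/6})$ for general links and slightly worse than $O(T^{3/4})$ for canonical links. Under finite variance, Theorems 1 and 2 show that the correct order is $\sqrt T$ at every boundary point that is not extreme. We claim no lower bound at extreme points. Adaptation to infinite-variance tails at the boundary remains open.

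## 6. Proofs.

### 6.1. Proofs of §2.

**Proof of Lemma 1.** Choose an open ball $U$ around $p^\circ$ such that $r(\cdot,\beta)$ is strongly concave on $U\cap\mathcal P$, uniformly for $\beta$ near $\beta^\circ$. By compactness and uniqueness of $p^\circ$, we also have $r(p,\beta)\le r(p^\circ,\beta)-c$ on $\mathcal P\setminus U$ for $\beta$ near $\beta^\circ$. Hence $p(\beta)\in U$. The first inequality follows on $U\cap\mathcal P$ from strong concavity and first-order optimality, and elsewhere from boundedness of $\mathcal P$.

The price gradient of $r(\cdot,\beta)-r(\cdot,\beta')$ has norm at most $C\|\beta-\beta'\|$. Using the first inequality,

$$\begin{aligned}\Delta(p,\beta)&\le\Delta(p,\beta')+C\|\beta-\beta'\|\,\|p-p(\beta)\|\\&\le\Delta(p,\beta')+\tfrac12\Delta(p,\beta)+C\|\beta-\beta'\|^2 .\end{aligned}$$

This is the second inequality. Taking $p=p(\beta')$ shows that $\beta\mapsto p(\beta)$ is Lipschitz, which gives the last claim. ∎

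### 6.2. Proofs of §4.1.

**Proof of Theorem 1.** Fix an instance with parameter $\beta$, and write $\mu_k(p)=\mu_k(p,\beta)$. Let $e_\ell=\min\{1,\|\hat\beta-\beta\|\}$ for the estimate computed in epoch $\ell$. Set $e_\ell=1$ if that estimate is undefined, and $e_0=1$. Lemma 1 when $e_\ell\le\rho$, and boundedness of $\Delta(\cdot,\beta)$ otherwise, give

$$\Delta(x_{\ell+1},\beta)\le Ce_\ell^2. \tag{11}$$

The mean demands for product $k$ that occur in the class form a compact interval inside $h_k(I_k)$. Choose $c_0\in(0,1)$ such that each $h_k^{-1}$ is defined and Lipschitz on the $c_0$-neighborhood of this interval.

In Steps 1–4 we fix an epoch and write $\tau=\tau_\ell$ and $N=N(\tau)$. Let $E_\ell$ denote expectation given the history at its start.

*Step 1: accuracy at the incumbent price.* Let $\zeta=\min\{1,\max_k|\hat\mu_k-\mu_k(x_\ell)|\}$. By Lemma 3(i), each block average misses its mean by more than $y$ with probability at most $Ca(\tau)/y$, given the earlier blocks. The median can miss by more than $y$ only if three blocks do. This has probability at most $10(Ca(\tau)/y)^3$. Integrating, and using $N\le\tau$,

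$$E_\ell[\zeta^2]\le Ca(\tau)^2\le Ca(N)^2=CN/\tau. \tag{12}$$

*Step 2: duration of testing.* By (8), the left side of (c) vanishes at the true means. Since $\theta_m\le1$, there is a $c_1\in(0,c_0)$ such that (a)–(c) hold whenever, for all $k$ and $j$,

$$\zeta\le c_1\theta_m,\qquad|\bar d_{kj}-\mu_k(q_j)|\le c_1\theta_m,\qquad\sqrt{Q_{kj}}/m\le\theta_m .$$

Suppose that $\zeta\le c_1\theta_m$ and $m\ge N$. By Lemma 3(i) and Markov's inequality, stage $m$ then fails with conditional probability at most

$$Ca(m)/\theta_m\le Ca(N)/\theta_m=C\sqrt{N/m}.$$

Thus, for a large constant $C_1\ge1$, every stage of size at least $m_1:=C_1(N+\tau\zeta^2)$ fails with conditional probability at most $1/4$.

Let $S$ be the sum of the sizes of the stages performed, and condition on the selling phase. Stages smaller than $m_1$ contribute at most $2m_1$. The first remaining stage, if there is one, has size at most $2m_1$, because $m_1\ge\sqrt\tau$. The $i$th stage after it is reached with probability at most $4^{-i}$. By (12),

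$$E_\ell[S]\le6E_\ell[m_1]\le CN. \tag{13}$$

*Step 3: overestimates.* For each stage performed, let

$$U_m=\max_{k,j}\,(\bar d_{kj}-\mu_k(q_j))^+\,\mathbf 1\{Q_{kj}\le m^2\theta_m^2\}.$$

Define $\omega\ge0$ by $\omega^2=\zeta^2+\sum_m(\theta_m^2+U_m^2)$, summing over the stages performed. Whether a stage is performed is known at its start. Moreover, $\theta_m\ge m^{-1/2}$ because $m\ge\sqrt\tau$. Lemma 3(ii), (12) and (13) give

$$E_\ell[\omega^2]\le E_\ell[\zeta^2]+CE_\ell[S]/\tau\le CN/\tau. \tag{14}$$

*Step 4: underestimates.* Let $W$ be the maximum of $(\mu_k(q_j)-\bar d_{kj})^+$ over $k$, $j$ and the stages performed. We claim that

$$\alpha\,e_\ell\le C\omega\qquad\text{and}\qquad e_\ell\le C(\omega+W). \tag{15}$$

Both are trivial if $\omega\ge c_0$. If $\omega<c_0$, the last stage has $\theta_m<1$, so it ended because (a)–(c) held. For that stage put $z_{kj}=h_k^{-1}(\bar d_{kj})-q_j^\top\beta_k$. By (b), $\bar d_{kj}\le\mu_k(q_j)+\omega$. Monotonicity of $h_k^{-1}$ then gives $z_{kj}\le C\omega$ for all $j\ge0$. On the other hand, (c) and (8) give

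$$z_{k0}+\frac{\alpha}{n+1}\sum_{j=1}^{n+1}z_{kj}\ge-\theta_m-C\zeta\ge-C\omega .$$

Together these imply $\alpha|z_{kj}|\le C\omega$ for $j\ge1$. For such $j$ we have $z_{kj}=q_j^\top(\hat\beta_k-\beta_k)$, and the $q_j$ form a basis. This proves the first claim. The second is trivial if $W\ge c_0$, and otherwise follows from the Lipschitz property of $h_k^{-1}$.

Apply Lemma 3(iii) with $K=\tau^{1/8}$. The reciprocals of the stage sizes sum to at most $2/\sqrt\tau$, so

$$E_\ell[W^2]\le2\big(MK/\Psi(K)\big)^2+C\tau^{-1/4}.$$

Combining this with (5), (14) and (15), we find nonrandom numbers $\eta_\ell\to0$, the same throughout the class, such that

$$\alpha(x_\ell)^2E_\ell[e_\ell^2]\le CN(\tau_\ell)/\tau_\ell,\qquad E_\ell[e_\ell^2]\le\eta_\ell. \tag{16}$$

*Step 5: the estimation error.* We now show that

$$E[e_\ell^2]\le CN(\tau_\ell)/\tau_\ell. \tag{17}$$

Suppose $p^\circ$ is interior. By Lemma 1 there is an $\alpha_0>0$ with $\alpha(p(\beta))\ge2\alpha_0$ throughout the class. Since $\alpha(\cdot)$ is Lipschitz, $\alpha(x_\ell)<\alpha_0$ implies $\Delta(x_\ell,\beta)\ge c$. By (11), this event has probability at most $CE[e_{\ell-1}^2]$. Use the second bound in (16) on this event and the first on its complement:

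$$E[e_\ell^2]\le CN(\tau_\ell)/\tau_\ell+C\eta_\ell E[e_{\ell-1}^2].$$

The numbers $y_\ell=\tau_\ell E[e_\ell^2]/N(\tau_\ell)$ therefore satisfy $y_\ell\le C+4C\eta_\ell y_{\ell-1}$, and also $y_\ell\le\tau_\ell$. Since $\eta_\ell\to0$, they are uniformly bounded. This proves (17).

Now let $\Psi(x)=x^2$, with $p^\circ$ anywhere in $\mathcal P$. The Lipschitz property and $e_\ell\le1$ give

$$e_\ell^2\le C\sum_m\sum_{k,j}(\bar d_{kj}-\mu_k(q_j))^2,$$

with $m$ running over the stages performed. The expectation is at most $C\sum 1/m\le C/\sqrt{\tau_\ell}$, where the sum is over all possible stage sizes. This is again (17).

*Step 6: summation.* By (11), (13) and (17), the expected regret of epoch $\ell$ is at most

$$C\tau_\ell E[e_{\ell-1}^2]+CE[S]\le CN(\tau_\ell).$$

Epoch $\ell\ge2$ starts after period $5\tau_{\ell-1}>\tau_\ell$. So only the first epoch and those with $\tau_\ell\le T$ contribute by time $T$. By (5), their bounds sum to at most $CN(T)$. ∎

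**Proof of Theorem 2.** Write $N=N(T)$ and put

$$s=\min\{1,M,\min_p\mu_1(p,\beta^\circ)\},\qquad H=sNa(N),\qquad\pi_0=\frac1{4N},\qquad\xi=c_2a(N).$$

Let $\pi_1=\pi_1(p)=\pi_0+\delta(p)/H$. By (10), a small constant $c_2$ ensures $\xi\le\xi_0$ and $|\pi_1-\pi_0|\le\pi_0/2$.

Under $\nu_i$, let the demand for product 1 at price $p$ be

$$\mu_1(p,\beta^\circ)-H\pi_0+H\cdot\operatorname{Bernoulli}(\pi_i),$$

and let the other demands equal their means. The parameters of $\nu_0$ and $\nu_1$ are then $\beta^\circ$ and $\beta^\xi$. Demand is nonnegative because $H\pi_0\le s/4$. Since $\Psi(yx)\le y\Psi(x)$ for $0\le y\le1$, the noise satisfies

$$E\Psi(|\varepsilon|)\le\pi_i\Psi(H)+\Psi(\pi_iH)\le2\pi_isN\le M .$$

So both instances belong to $\mathcal D(\Psi,M)$. Bounding the divergence by the chi-square divergence, and using (10) and Lemma 1,

$$\operatorname{KL}(\nu_0(p)\|\nu_1(p))\le\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le\frac{16N\delta(p)^2}{H^2}\le\frac{Cc_2^2\,\Delta(p,\beta^\circ)}{N}.$$

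For small $c_2$, Lemma 4 applies with $m=N$. As $T\xi^2=c_2^2N$, one of the two regrets is at least $cN$.

For independent normal noise of variance $M$, the divergence is $\delta(p)^2/(2M)$. Apply Lemma 4 with $m=\sqrt T$ and $\xi=c_2T^{-1/4}$. ∎

**Proof of Proposition 1.** Let $\nu_0$ be the normal instance, with $R_0\le K\sqrt T$. Put $\gamma'=\gamma/(\gamma-1)>2$ and $\pi(p)=|\delta(p)|^{\gamma'}$, which is at most $1/2$ for small $\xi$.

Obtain $\nu_1$ by independently adding $\delta(p)/\pi(p)$ to the demand for product 1 with probability $\pi(p)$. Nothing is added if $\delta(p)=0$. The added term has mean $\delta(p)$ and absolute $\gamma$th moment at most 1. Hence $\nu_1$ has parameter $\beta^\xi$, and its noise has $\gamma$th moment at most $3^\gamma\le9$.

Since $\nu_1(p)\ge(1-\pi(p))\nu_0(p)$ as measures, (10), Lemma 1 and $\gamma'>2$ give

$$\operatorname{KL}(\nu_0(p)\|\nu_1(p))\le2\pi(p)\le C\xi^{\gamma'}\Delta(p,\beta^\circ).$$

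Apply Lemma 4 with $m=2K\sqrt T$ and $\xi=cm^{-1/\gamma'}$. Because $R_0<m$, we get $R_1\ge cT^{1/\gamma}-K\sqrt T$, and $1/\gamma>1/2$. ∎

### 6.3. Proofs of §4.2.

**Proof of Proposition 2.** We may assume $\Lambda\ge1$, so that $P(t)^{-1}\preceq2V_t^{-1}$. Fix $k$ and put $Z=\sup_{b\in B}\|P(t)^{-1/2}X_t(b)\|$. Lemma 5 gives $E[Z^2]\le C\log t$.

Let $b\in B$ and $y=b-\beta_k^\circ$. Both $w_k$ and $h_k'$ are bounded away from zero on the relevant compact interval. The mean value theorem yields

$$y^\top l_{kt}(b)\le Z\|P(t)^{1/2}y\|-c\|P(t)^{1/2}y\|^2 .$$

This is negative when $\|y\|>D:=Z/(c\sqrt\Lambda)$. So every root in $B$ is within $D$ of $\beta_k^\circ$. If $D<\rho$, the field $l_{kt}$ points inward on $\partial B$, and Brouwer's theorem provides a root in $B$.

The same argument applies with weight 1. Let $D_k$ be the larger of the two values of $D$, and suppose $3D_k<\rho$. Then the pilot root exists. The closed ball of radius $2D_k$ around it lies in $B$ and contains a root of (7). A nearest root therefore exists, lies in $B$, and is within $D_k$ of $\beta_k^\circ$. Since $e(t)\le1$, we have $e(t)^2\le C\sum_kD_k^2$ in all cases. Take expectations. ∎

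**Proof of Lemma 2.** We follow the geometric argument of [8]. By Cauchy–Schwarz,

$$f(A)=\min\{\operatorname{tr}(X^\top AX):\operatorname{tr}X=1\}$$

for positive definite $A$. Hence $f$ is monotone, homogeneous and superadditive. Also $f(A)\le\lambda_{\min}(A)\le(n+1)f(A)$.

If $f(P(t))\ge L(t)$ and the next price satisfies (9), the Sherman–Morrison formula and convexity of $1/L$ give

$$\operatorname{tr}(P(t+1)^{-1})\le\frac1{L(t)}-\frac{L'(t)}{L(t)^2}\le\frac1{L(t+1)}.$$

Consequently $f(P(t))\ge L(t)$ at every decision time after the first.

Put $f_0=f(P(n+1))>0$. While a replay started at $t$ lasts, $f(P(it))=if(P(t))\ge if_0$ for integers $i\ge1$. Since $L(it)=o(i)$, the replay ends by a nonrandom time depending on $t$. For large $t$ it lasts at most $n+1$ periods, because after that many periods we would have

$$f(P(t+n+1))\ge L(t)+f_0\ge L(t+n+1).$$

Thus $\lambda_{\min}(t)\ge L(t-n)\ge L(t)/2$ beyond a nonrandom time. This is (i).

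For (ii), consider a large decision time $t$ with $e(t)\le\rho$. If $\hat p$ is accepted, the summand is zero. Otherwise $\lambda_{\min}(t)<(n+1)L(t+1)\le CL(t)$. Let $v$ be a corresponding unit eigenvector, and let $\tilde v$ be $v$ with its intercept coordinate replaced by zero. We have $\|\tilde v\|\ge c$, since otherwise $|v^\top p|\ge1/2$ on $\mathcal P$ and $\lambda_{\min}(t)\ge t/4$.

For $\sigma\ge0$, one of the points $p=\hat p\pm\sigma\tilde v/\|\tilde v\|$ has $|v^\top p|\ge c\sigma$, and hence $\|P(t)^{-1}p\|^2\ge c\sigma^2/L(t)^2$. Take $\sigma=C\sqrt{L'(t)}$ with $C$ large. By Lemma 1 this point lies in $\mathcal P$ for large $t$. It satisfies (9), because the denominator on the left of (9) is bounded. The price gradient of $r(\cdot,\hat\beta(t))$ vanishes at $\hat p$, so

$$\Delta(p(t+1),\hat\beta(t))\le CL'(t)\le C(L(t)-L(t-1)).$$

The last step uses convexity of $1/L$ and $L(t)/L(t-1)\to1$. These terms sum to at most $CL(T)$. The argument also shows that late replays start only when $e(t)>\rho$. Each contributes a bounded amount, as does the initial period, and (ii) follows. ∎

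**Proof of Theorem 3.** By Lemma 1 and boundedness of $\Delta(\cdot,\beta^\circ)$,

$$\Delta(p(t+1),\beta^\circ)\le2\Delta(p(t+1),\hat\beta(t))\mathbf 1\{e(t)\le\rho\}+Ce(t)^2 .$$

Sum over $t$ and take expectations. Property (ii) and Markov's inequality bound the regret by $CL(T)+C\sum_{t<T}E[e(t)^2]$. Now apply (i) and Proposition 2. ∎

### 6.4. Proofs of §4.3.

**Proof of Lemma 3.** Write $d_i=\mu+\varepsilon_i$ for the demands in the block, and $E_i$ for expectation given the history before $d_i$. The monotonicity properties of $\Psi$ and (2) give, for $y>0$,

$$E_i[\varepsilon_i^2\mathbf 1\{|\varepsilon_i|\le y\}]\le\frac{My^2}{\Psi(y)},\qquad E_i[|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>y\}]\le\frac{My}{\Psi(y)}. \tag{18}$$

(i) Take $y=\Psi^{-1}(m)=ma(m)\ge\sqrt m$. Split $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le y\}$. Centering both parts conditionally and using (18) gives $E|\sum_i\varepsilon_i|\le(\sqrt M+2M)y$. Moreover,

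$$\sqrt Q\le\mu\sqrt m+\Big(\sum_i(\varepsilon_i')^2\Big)^{1/2}+\sum_i|\varepsilon_i''|,$$

which has expectation at most $Cy$. Divide by $m$.

(ii) For all real $z$ we have $e^{z-z^2/2}\le1+z+(z^-)^2/2$. For $z\ge0$ this is $\log(1+z)\ge z-z^2/2$. For $z<0$ it follows from $e^z\le1+z+z^2/2$. Taking $z=sd_i$ with $s>0$ and using (3),

$$E_i[e^{sd_i-s^2d_i^2/2}]\le e^{s\mu+s^2M/2}.$$

By iterated conditioning, $E\exp\{sm(\bar d-\mu)-s^2(Q+mM)/2\}\le1$. On $\{Q\le m^2\theta^2\}$ we have $Q+mM\le(1+M)m^2\theta^2$. Markov's inequality with the best $s$ gives

$$\Pr(\bar d-\mu>y,\ Q\le m^2\theta^2)\le\exp\Big(-\frac{y^2}{2(1+M)\theta^2}\Big).$$

Multiply by $2y$ and integrate over $y>0$.

(iii) Let $\tilde\varepsilon_i=\min\{\varepsilon_i,K\}$ and $Y=-m^{-1}\sum_i(\tilde\varepsilon_i-E_i\tilde\varepsilon_i)$. By (18), $E_i\tilde\varepsilon_i\ge-MK/\Psi(K)$, which gives the stated inequality. Since $|\tilde\varepsilon_i|\le K+\mu+d_i^-$, orthogonality and (3) give $E[Y^2]\le CK^2/m$. ∎

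**Proof of Lemma 4.** The derivative of $r(\cdot,\beta^\circ)$ at $p^\circ$ in direction $u$ vanishes. For small $s,\xi>0$, therefore,

$$r(p^\circ+su,\beta^\xi)\ge r(p^\circ,\beta^\circ)+c\xi s-Cs^2 .$$

Choose $s$ to be a small multiple of $\xi$. With (10), this gives $\Delta(p,\beta^\xi)\ge c\xi^2-C\xi\|p-p^\circ\|$ for all $p$. Use this bound when $\|p-p^\circ\|$ is below a small multiple of $\xi$, and Lemma 1 otherwise. We obtain

$$\Delta(p,\beta^\circ)+\Delta(p,\beta^\xi)\ge c\xi^2\qquad(p\in\mathcal P). \tag{19}$$

Suppose $R_0<m$. By the chain rule, the divergence between the two laws of the $T$-period history is at most $R_0/(2m)<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The minimum of the two measures thus has mass at least $1/2$. Integrate (19), evaluated at $p(t)$, against that minimum and sum over $t$. ∎

**Proof of Lemma 5.** Put $s=n+2$. For matrix-valued functions on $B$ write $\|F\|_s=(\int_B\|F(b)\|^s\,db)^{1/s}$. We first recall that

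$$\|F+G\|_s^2\le\|F\|_s^2+J_F(G)+(s-1)\|G\|_s^2, \tag{20}$$

where $J_F$, the derivative of $\|\cdot\|_s^2$ at $F$, is linear and satisfies $|J_F(G)|\le2\|F\|_s\|G\|_s$.

To verify (20), let $\Gamma(x)=\|F+xG\|_s^s$. Hölder's inequality gives $\Gamma''\le s(s-1)\Gamma^{1-2/s}\|G\|_s^2$. If $\Gamma$ has no zero, it follows that $(\Gamma^{2/s})''\le2(s-1)\|G\|_s^2$, and Taylor's formula gives (20). If $\Gamma$ has a zero, then $F$ is a multiple of $G$ and (20) is immediate.

Let $g_i(b)\in\mathbb R^{n+2}$ consist of $w_k(p(i)^\top b)$ and its partial derivatives in $b$. These vectors are uniformly bounded and $\mathcal F_{i-1}$-measurable. The columns of

$$A_t(b)=\sum_{i\le t}\varepsilon_{ki}\,p(i)g_i(b)^\top$$

are $X_t(b)$ and its partial derivatives. Since $s>\dim B$, Morrey's embedding $W^{1,s}(B)\subset C(B)$ gives

$$\sup_{b\in B}\|V_t^{-1/2}X_t(b)\|\le C\|V_t^{-1/2}A_t\|_s .$$

Apply (20) with $F=V_i^{-1/2}A_{i-1}$ and $G=\varepsilon_{ki}V_i^{-1/2}p(i)g_i^\top$. Everything except $\varepsilon_{ki}$ is $\mathcal F_{i-1}$-measurable, so $J_F(G)$ has mean zero. Also $V_i\succeq V_{i-1}$ implies $\|F(b)\|\le\|V_{i-1}^{-1/2}A_{i-1}(b)\|$ for every $b$. Hence

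$$E\|V_i^{-1/2}A_i\|_s^2\le E\|V_{i-1}^{-1/2}A_{i-1}\|_s^2+CE[p(i)^\top V_i^{-1}p(i)].$$

Summing over $i\le t$ completes the proof, because

$$\sum_{i\le t}p(i)^\top V_i^{-1}p(i)=\sum_{i\le t}\Big(1-\frac{\det V_{i-1}}{\det V_i}\Big)\le\log\det V_t\le C\log t .\qquad∎$$
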